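# Learning Whom to Trust When Halfspaces of Competence Cover the Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competency model of Helmbold, Kwek and Pitt, each expert is reliable only on an unknown region, and the regions cover the instance space. They asked whether halfspace regions can be handled, and showed that over the boolean cube this is at least as hard as learning decision trees. We prove that the difficulty disappears once the halfspaces also cover the convex hull of the instances. It is enough that the convex hulls of the experts' errors have no common point.

For $k$ experts and instances in the unit ball of $\mathbb R^n$, we give a deterministic polynomial time algorithm that makes $O(nB\log(nkB)+n\eta)$ mistakes, where $B=\log(2n/\gamma)$. The bound holds whenever, after $\eta$ trials are discarded, no point is within $\gamma$ of all $k$ hulls. The algorithm knows neither $\gamma$ nor $\eta$. It recovers the weighted majority bound in dimension zero, and for $\eta=0$ and small $\gamma$ it is optimal up to one logarithmic factor. We also treat real-valued losses, boolean competency classes, and learners that may consult only one expert per trial.

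## 1 Introduction

### 1.1 The Deficiency of Known Techniques for Halfspace Regions

Two basic results of on-line learning concern opposite situations. In the first there are many experts and the instance plays no role. In the second there are only two experts, the constants 0 and 1, and the instance determines which one is right.

**Theorem 1.**

- a) [LW94] *If one of $k$ experts errs at most $\eta$ times, the weighted majority algorithm makes $O(\log k+\eta)$ mistakes.*
- b) [Vai96, MT94] *A halfspace with margin $\gamma$ on instances from the unit ball of $\mathbb R^n$ can be learned in polynomial time with $O(n\log(2n/\gamma))$ mistakes.* $\square$

The competency model [HKP97] combines the two situations: there are many experts, and the instance determines which of them can be trusted. Helmbold, Kwek and Pitt give efficient algorithms for regions described by intervals, disjunctions and decision lists. For linear threshold regions they give only a hardness result.

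Consider three experts who are right where $x_1>0$, where $x_2>0$, and where $x_1+x_2<1$, respectively. Each is the only reliable expert somewhere, so a vote whose weights ignore the instance can be made to err on every trial. Now hide the regions by an unknown affine change of coordinates in $\mathbb R^n$. Theorem 1b does not let us learn them one at a time, because an expert may be right by accident outside its region. The learner sees certified non-members of each region, but no certified members.

One could run a specialist algorithm [FSSW97] over all pairs of an expert and a halfspace, but there are exponentially many pairs. One could also regard the target as a function of several halfspaces. The general algorithm for functions of $k$ halfspaces takes time $2^{\sqrt n(\log n)^{O(k)}}$ [APS26], and intersections of polynomially many halfspaces are cryptographically hard to learn [KS09]. We know of no earlier polynomial time algorithm for our problem, even with three experts.

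Neither approach exploits the geometry of a covering. In the example, the functions $x_1$, $x_2$ and $1-x_1-x_2$ add up to one, and every covering of a convex set by halfspaces yields such an identity. This observation alone gives an efficient algorithm with roughly $nk\log(1/\gamma)$ mistakes (Section 4). Our main work is to replace $k$ by $\log k$ and to tolerate errors inside the regions. The result has the logarithmic dependence on the pool that [HKP97] dropped from their learning criterion.

### 1.2 The Covering Model

There are $k$ experts $E_1,\dots,E_k$. In each trial the learner sees an instance $x\in\mathbb R^n$ and announces a probability vector $p$ over the experts. It is then told which experts were wrong, and its *loss* is their total probability. Instances and errors may be chosen by an adversary. Corollary 8 converts loss bounds into mistake bounds for ordinary prediction.

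Put $d=n+1$ and $\bar x=(1,x)\in\mathbb R^d$, and let $e_0,\dots,e_n$ be the standard basis. Norms are Euclidean, and $R\ge1$ bounds $\|\bar x\|$.

A *linear covering* is a list of vectors $w_1,\dots,w_k\in\mathbb R^d$ with

$$w_1+\dots+w_k=e_0 .$$

The competency region of $E_i$ is the set where $\ell_i(x)=w_i\cdot\bar x$ is positive. Since $\sum_i\ell_i\equiv1$, these regions cover $\mathbb R^n$. The *weight* of the covering is $W=\sum_i\|w_i\|\ge1$. A trial is *bad* if some expert errs inside its own region.

The next lemma shows that linear coverings are more general than they look. Call sets $F_1,\dots,F_k$ *$\gamma$-separated*, for $0<\gamma\le1$, if every point of $\mathbb R^n$ is at distance at least $\gamma$ from the convex hull of some $F_i$. Any two of the hulls may still overlap. The lemma is standard convex duality, in the form due to Dubovitskii and Milyutin [DM65].

**Lemma 2.** *Let $F_1,\dots,F_k$ be finite sets whose convex hulls have no common point. Then some linear covering has $\ell_i\le0$ on $F_i$ for every $i$. Moreover:*

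- a) *if the sets lie in the unit ball and are $\gamma$-separated, we can take $W\le2/\gamma$;*
- b) *if all coordinates are integers of absolute value at most $U\ge1$, we can take $\log W=O(d^2\log(2dU))$.*

**Proof:** If some $F_i$ is empty, take $w_i=e_0$ and the other vectors zero. Otherwise $K=\prod_i\operatorname{conv}F_i$ is a compact convex set that misses the diagonal $\{(z,\dots,z)\}$. Let $\delta>0$ be their distance in the norm $\max_i\|y_i\|$. Separating $K$ from the open $\delta$-neighborhood of the diagonal gives vectors $u_i$ with

$$\sum_i\|u_i\|=1,\qquad \sum_iu_i=0,\qquad \sum_iu_i\cdot y_i\le-\delta\ \text{ for all } y\in K .$$

Let $h_i=\max_{x\in F_i}u_i\cdot x$ and $\delta'=-\sum_ih_i\ge\delta$. The functions $\ell_i(x)=(u_i\cdot x-h_i)/\delta'$ form the required covering. In case a) we have $\delta\ge\gamma$ and $|h_i|\le\|u_i\|$, so $W\le\sqrt2/\gamma$.

For b), Helly's theorem gives at most $d$ of the hulls with no common point. Set $w_i=0$ for all other experts. The conditions on the remaining vectors form a feasible linear system in $m\le d^2$ unknowns, with integer data bounded by $U$. By Cramer's rule, a minimal face of the solution set contains a point with entries at most $m!\,U^m$ in absolute value. $\square$

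Suppose that some regions cover the convex hull of the instances and that each has a convex complement. For example, each may be a union of any number of halfspaces. Lemma 2 applies with $F_i$ the set of instances outside the $i$th region. On the instances, the resulting linear covering has regions no larger than the original ones, and hence no more bad trials.

### 1.3 Organization of This Paper

Section 2 contains the main result, Theorem 7. Against every linear covering, with $\eta$ the number of its bad trials, our algorithm has loss

$$O\big(dB\log(2kdB)+d\eta\big),\qquad\text{where } B=\ln(3dRW).\tag{1}$$

The same bound holds for bounded real losses, which answers Problem 14 of [HKP97] for these coverings. Section 3 applies the theorem to threshold functions and to the three classes of [HKP97]. Section 4 gives a learner that maintains an explicit covering and consults one expert per trial. Section 5 proves lower bounds for both settings and shows that convexity cannot simply be dropped. Section 6 lists open problems.

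Several ingredients of the algorithm are borrowed. We measure progress by a determinant, as in the second-order Perceptron [CCG05] and in cutting plane and rescaling methods [Vai96, DV08]. A recent cutting plane method that also uses rank-one matrix updates appears in [Opt26]. The scalar part of our potential is Spencer's hyperbolic cosine [Spe77]. The matrix part is a deterministic form of on-line row sampling [CMP16], analyzed with the trace exponential of [AW02]. Off-line, reweighted random samples are used in [Cen26] to place one point in many convex hulls. Our contribution is to maintain such a point for $k$ hulls built by an adaptive adversary, and to obtain voting weights from it.

## 2 Learning the Competency Class of Halfspaces

The learner tries to prove that no good covering exists. It builds one vector $z$ which, for every expert, is a positive combination of that expert's errors plus a bounded remainder. A good covering prevents such a vector from becoming long. The voting weights are chosen so that every unit of loss helps the learner to lengthen it.

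The algorithm runs in epochs. An epoch has a horizon $T$ and ends after $T$ of the *push* steps defined below. The first horizon is $\lceil\ln(2kd)\rceil$, and each later epoch starts afresh with twice the previous horizon. Let $L$ be the least positive perfect square with

$$e^{L/2}\ge5kd\,(144L+T),\tag{2}$$

so that $L=O(\log(2kdT))$. Put $\alpha=1/(12\sqrt L)$ and $\beta=2L$.

The learner keeps a matrix $V$, initially $I$, and an integer *credit* $b$, initially 1. For each expert it keeps a list $\mathcal R_i$ of vectors, called *rows*. Each entry $\rho$ of the list carries its own number $\lambda_\rho$. The *initial* rows are $\alpha^{-2}$ copies of each of $\alpha e_0,\dots,\alpha e_n$, all with $\lambda_\rho=0$. Define

$$V_i=\sum_{\rho\in\mathcal R_i}\rho\rho^{\top},\qquad \tau_\rho=\rho^{\top}V_i^{-1}\rho,\qquad Y_i=I-2V^{-1/2}V_iV^{-1/2}.$$

Thus $V_i=I$ at the start. The *potential* is $\Phi=\sum_i\Phi_i$, where

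$$\Phi_i=\operatorname{tr}e^{\beta Y_i}+\sum_{\rho\in\mathcal R_i}\big(e^{\beta\lambda_\rho}+e^{-\beta\lambda_\rho}\big)\,e^{4\beta^2\tau_\rho}.$$

Given an instance $x$, put $r=s\bar x$, where $s$ is the integer power of two for which

$$\alpha^2/4<r^{\top}V^{-1}r\le\alpha^2 .$$

For $\rho\in\mathcal R_i$ put $a_\rho=\rho^{\top}V_i^{-1}r$. These numbers express $r$ in terms of the rows of each expert:

$$\sum_{\rho\in\mathcal R_i}a_\rho\,\rho=r .\tag{3}$$

There are two operations.

**Push:** Add $a_\rho$ to $\lambda_\rho$ for every row of every expert, and add $rr^{\top}$ to $V$.

**Record for $E_i$:** Subtract $a_\rho$ from $\lambda_\rho$ for every $\rho\in\mathcal R_i$. Then append $r$ to $\mathcal R_i$ as a *recorded* row with $\lambda=0$.

Let $\Phi_i^{\rm push}$ and $\Phi_i^{\rm rec}$ be the values that $\Phi_i$ would take after these operations. The *gain* of $E_i$ is $g_i=\Phi_i-\Phi_i^{\rm rec}$. The learner computes an integer $\hat g_i\in[g_i-2,\,g_i]$ and sets

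$$\omega_i=\max(0,\hat g_i),\qquad \Omega=\sum_i\omega_i .$$

It announces $p_i=\omega_i/\Omega$, or the uniform vector if $\Omega=0$. When it has seen which experts were wrong, it updates as follows.

- If $\Omega\le b/2$, it pushes and subtracts $\Omega$ from $b$.
- Otherwise, it records for every wrong expert with $\omega_i>0$, and adds their weights $\omega_i$ to $b$.

The credit always remains a positive integer. The next four lemmas concern a single epoch.

**Lemma 3.** *Let $z$ be the sum of the vectors pushed so far. For every $i$,*

$$z=\sum_{\rho\in\mathcal R_i\ \rm initial}\lambda_\rho\,\rho\ +\sum_{\rho\in\mathcal R_i\ \rm recorded}(1+\lambda_\rho)\,\rho .$$

**Proof:** Both sides start at zero. By (3), a push adds $r$ to both sides. A record removes $r$ from the old rows and restores it through the new row. $\square$

Call a state *sound* if $\Phi\le e^L$ and every row has $\tau_\rho\le4\alpha^2$. The key fact is that in a sound state a push costs an expert little more than a record would gain.

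**Lemma 4.** *In a sound state, for every instance, each row has $|\lambda_\rho|\le1/2$ and $|a_\rho|\le4\alpha^2$. Both operations preserve the bound on the $\tau_\rho$. Furthermore,*

$$\Phi_i^{\rm push}+\Phi_i^{\rm rec}\le2\Phi_i+d+2e^{L/2}.\tag{4}$$

**Proof:** From $\Phi_i\le e^L$ and $\beta=2L$ we get $|\lambda_\rho|\le1/2$ and $Y_i\preceq I/2$. The latter says $V_i\succeq V/4$. Hence $\sigma^2:=r^{\top}V_i^{-1}r\le4\alpha^2$, and Cauchy–Schwarz gives $|a_\rho|\le\sigma\sqrt{\tau_\rho}\le4\alpha^2$.

A push changes no $\tau_\rho$. By the Sherman–Morrison formula, a record lowers each old $\tau_\rho$ by $a_\rho^2/(1+\sigma^2)\ge\frac34a_\rho^2$. The new row has $\tau=\sigma^2/(1+\sigma^2)\le4\alpha^2$.

We prove (4) term by term, using $e^v\le1+v+v^2$ for $|v|\le1$.

*The rows.* Consider a term $e^{\pm\beta\lambda_\rho+4\beta^2\tau_\rho}$, and put $y=\pm\beta a_\rho$, so that $|y|\le1/18$. A push multiplies the term by $e^y$. A record multiplies it by at most $e^{-y-3y^2}$. These factors satisfy

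$$e^y+e^{-y-3y^2}\le2+y^2\big((1+3y)^2-2\big)\le2 .$$

The new row contributes at most $2e^{16\beta^2\alpha^2}=2e^{4L/9}\le2e^{L/2}$.

*The trace.* Put $u=V^{-1/2}r$. A record replaces $Y_i$ by $Y_i-2uu^{\top}$. A push replaces it by $Q^{\top}(Y_i+uu^{\top})Q$, where $Q=V^{1/2}(V+rr^{\top})^{-1/2}$.

The matrix $Q$ is invertible and $Q^{\top}Q\preceq I$. By Ostrowski's theorem [HJ13, Theorem 4.5.9], the congruence by $Q$ multiplies each ordered eigenvalue by a number in $(0,1]$. Positive eigenvalues do not grow and the others stay nonpositive, so the congruence raises the trace exponential by at most $d$.

Now apply the Golden–Thompson inequality, $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ for symmetric $A,A'$ [Bha97]. The two new traces sum to at most

$$d+\operatorname{tr}\Big(e^{\beta Y_i}\big(e^{\beta uu^{\top}}+e^{-2\beta uu^{\top}}\big)\Big).$$

The inner sum has eigenvalue 2 on $u^{\perp}$. On $u$ its eigenvalue is $e^y+e^{-2y}\le2-y+5y^2\le2$, where now $y=\beta\|u\|^2\le1/72$. The expression is therefore at most $d+2\operatorname{tr}e^{\beta Y_i}$. $\square$

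**Lemma 5.** *Every state of the epoch, including the last, is sound. The loss in the epoch is at most $4T+3L$.*

**Proof:** Initially $\tau_\rho=\alpha^2$ and $Y_i=-I$, so

$$\Phi+b\le k\big(d+2d\alpha^{-2}e^{L/2}\big)+1\le5kd\cdot144L\cdot e^{L/2}.$$

Suppose the current state is sound. A record for $E_i$ affects no other expert. It lowers $\Phi_i$ by $g_i\ge\omega_i$ and raises $b$ by $\omega_i$, so $\Phi+b$ does not increase. By (4), a push raises $\Phi$ by at most

$$\sum_i\big(g_i+d+2e^{L/2}\big)\le\Omega+k\big(2+d+2e^{L/2}\big)\le\Omega+5kd\,e^{L/2},$$

and it lowers $b$ by $\Omega$. There are at most $T$ pushes. By induction and (2), we always have $\Phi+b\le e^L$, and every state is sound.

The trials with a push have total loss at most $T$, and each at most halves $b$. On any other trial, a loss of $q$ raises $b$ by $q\Omega\ge qb/2$. This multiplies $b$ by at least $1+q/2\ge e^{q/3}$. Since $b$ starts at 1 and stays below $e^L$, these trials have total loss at most $3(L+T\ln2)$. $\square$

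So far we have not used the covering. Its role is to limit the number of pushes.

**Lemma 6.** *If a linear covering of weight $W$ has at most $\eta$ bad trials in the epoch, then the number of pushes is at most $1440\,dLB+160\,d\eta$, where $B=\ln(3dRW)$.*

**Proof:** Split the sum

$$N=\sum_i\sum_{\rho\in\mathcal R_i}|w_i\cdot\rho|$$

as $N_0+N_++N_-$. Here $N_0$ comes from the initial rows, $N_+$ from recorded rows with $w_i\cdot\rho>0$, and $N_-$ from the other recorded rows. The first part is constant:

$$N_0=\alpha^{-1}\sum_i\|w_i\|_1\le\alpha^{-1}\sqrt d\,W .$$

Let $S=e_0\cdot z\ge0$, which is the sum of the scales $s$ of the pushed vectors. The covering identity gives $S=\sum_iw_i\cdot z$. In the $i$th term we substitute the $i$th expression of Lemma 3. Since $|\lambda_\rho|\le1/2$, we obtain $2S\le N_0+3N_+-N_-$. Thus at all times

$$2S+N\le G,\qquad\text{where } G=2N_0+4N_+ .\tag{5}$$

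We record only for wrong experts, so $N_+$ grows only on bad trials. By (3) and Lemma 4, such a trial adds at most $\sum_i|w_i\cdot r|\le4\alpha^2N$ to $N_+$, with $N$ taken before the trial. By (5), it multiplies $G$ by at most $1+16\alpha^2$. Hence $G\le2N_0e^{16\alpha^2\eta}$ and

$$\alpha S\le\sqrt d\,W e^{16\alpha^2\eta}.$$

Now suppose there have been $t$ pushes, with scales $s_1,\dots,s_t$. Let $v=e_0^{\top}Ve_0=1+\sum_js_j^2$. Since $V$ only increases, Cauchy–Schwarz at the $j$th push gives $s_j=e_0\cdot r\le\alpha\sqrt v$. So $v-1\le\alpha S\sqrt v$, and therefore

$$\sqrt v\le1+\alpha S\le2\sqrt d\,We^{16\alpha^2\eta}.$$

Every eigenvalue of $V$ is at most $1+R^2\sum_js_j^2\le R^2v$. On the other hand, each push multiplies $\det V$ by $1+r^{\top}V^{-1}r\ge1+\alpha^2/4\ge e^{\alpha^2/5}$. Consequently

$$t\alpha^2/5\le\ln\det V\le2d\,(B+16\alpha^2\eta).$$

Substituting $\alpha^{-2}=144L$ finishes the proof. $\square$

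**Theorem 7.** *There is a deterministic algorithm, given only $n$ and $k$, with the following guarantee. On every finite sequence of trials, and for every linear covering with weight $W$ and $\eta$ bad trials, its loss is*

$$O\big(dB\log(2kdB)+d\eta\big),\qquad B=\ln(3dRW).$$

*Its time per trial is polynomial in $k$, in this bound, and in the bit length of the instances.*

**Proof:** Every horizon is at least $\ln(2kd)$, so $L=O(T)$. By Lemma 5, the total loss is at most a constant times the last horizon. By Lemma 6, the horizon of a completed epoch satisfies $T\le320\,d\eta$ or $T\le2880\,dBL$. Since $L=O(\log(2kdT))$, the second case gives $T=O(dB\log(2kdB))$. The last horizon is either the first one or twice a completed one, which proves the loss bound.

Each record lowers $\Phi$ by at least 1, and only pushes raise it. An epoch therefore has at most $(T+1)e^L$ records, which is polynomial in $k$, $d$ and $T$. Each scale lies between $\alpha/(2R)$ and $2^T$, and $\alpha$ is rational. So the matrices $V$ and $V_i$, their inverses and the numbers $\lambda_\rho$ are rational of polynomial length.

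The matrix $Y_i$ is similar to the rational matrix $I-2V^{-1}V_i$. Its eigenvalues are polynomially bounded, because $\operatorname{tr}(V^{-1}V_i)\le|\mathcal R_i|$. Truncated Taylor series thus give each $g_i$ to within $1/2$ in polynomial time, which suffices to find $\hat g_i$. $\square$

For $n=0$, take $w_i=e_0$ for the best expert and zero for the others. The bound becomes $O(\log(2k)+\eta)$, as in Theorem 1a. In the unit ball, Lemma 2a gives $B=O(\log(2d/\gamma))$ whenever discarding $\eta$ trials leaves the experts' error sets $\gamma$-separated. Together with the next corollary, this is the statement in the abstract.

**Corollary 8.** *Suppose that the experts predict labels from any set, and that one label is correct in each trial. Then (1) bounds the mistakes of an efficient deterministic learner. In the model of [HKP97], $\eta$ may be taken to be the incompetence of the covering, that is, the number of pairs $(i,x)$ such that $E_i$ errs at a point $x$ of its region.*

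**Proof:** Predict the label with the most probability under $p$. If the prediction is right, leave the state unchanged, as though the trial had not occurred. If it is wrong, the correct label had probability at most $1/2$, so the algorithm is charged a loss of at least $1/2$. Apply Theorem 7 to these trials.

In [HKP97] the experts and the target are functions of the instance, and past counterexamples are answered from a table. Each instance is then charged at most once. $\square$

**Corollary 9.** *Suppose that $E_i$ suffers a loss $\xi_{it}\in[0,1]$ in trial $t$ of a fixed sequence. An efficient randomized learner keeps the expectation of $\sum_t\sum_ip_{it}\xi_{it}$ within (1), with*

$$\eta=\sum_t\max\{\xi_{it}:\ell_i(x_t)>0\}.$$

**Proof:** After announcing $p_t$, draw $\theta$ uniformly from $[0,1]$ and report $E_i$ as wrong if $\xi_{it}>\theta$. The expected charge is $\sum_ip_{it}\xi_{it}$, and the expected number of bad trials is $\eta$. Take expectations in Theorem 7. $\square$

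For a bounded convex loss, such as square loss on $[0,1]$, the learner achieves this bound by predicting the $p$-average of the experts' predictions.

## 3 Learning Boolean Competency Classes and Structures

From here on $n\ge2$. On a discrete instance space no margin has to be assumed, since Lemma 2b bounds the weight. With Corollary 8 we obtain the following.

**Theorem 10.** *Let $\mathcal X\subseteq\{0,1\}^n$, and consider all coverings $\langle c_1,\dots,c_k\rangle$ for which the hulls $\operatorname{conv}(\mathcal X\setminus c_i)$ have no common point. If the pool has joint incompetence $\eta$ with respect to this class, an efficient learner makes*

$$O\big(n^3\log n\,\log(nk)+n\eta\big)$$

*mistakes. The class contains every covering by linear threshold functions, with arbitrary real weights, whose halfspaces cover $\operatorname{conv}\mathcal X$.* $\square$

The three classes learned by separate methods in [HKP97] all fall under our algorithm, although its bounds are not always smaller. We view the literals $x_j$ and $1-x_j$ as affine functions.

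*Disjunctions.* Suppose that disjunctions cover $\mathcal X$. Assign each literal that occurs to one expert whose disjunction contains it. Let $D_i$ be the sum of the literals assigned to $E_i$, and let $D=\sum_iD_i$. Put $\ell_1=D_1-(D-1)$, and $\ell_i=D_i$ for $i>1$. Since $D\ge1$ on $\mathcal X$, we have $\ell_i\le D_i$ there. This is a linear covering of weight $O(n)$ whose regions on $\mathcal X$ lie inside the given ones.

*Intervals.* Let $m\le k$ intervals partition a finite set of integers, with half-integer breakpoints $b_1<\dots<b_{m-1}$. The case $m=1$ is trivial. Otherwise put $P(t)=\prod_j(t-b_j)$ and

$$q_i(t)=P(t)^2\Big(\frac1{t-b_{i-1}}-\frac1{t-b_i}\Big),$$

omitting the fractions with $b_0$ and $b_m$. These polynomials sum to zero, and $q_i$ is negative at the instances outside the $i$th interval. After the map $t\mapsto(t,t^2,\dots,t^{2k})$, the hulls of the complements therefore have no common point, and Lemma 2b applies.

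*Decision lists.* Let the list have tests $\phi_1,\dots,\phi_s$, where $\phi_s\equiv1$ and $s\le2n+1$. The affine function $\psi_j=\phi_j-\sum_{l<j}\phi_l$ is positive at a boolean point only if rule $j$ fires there. Put $\mu_s=1$ and $\mu_j=2^{s-j-1}$ for $j<s$. Then $\mu_j=\sum_{l>j}\mu_l$ for $j<s$, and so $\sum_j\mu_j\psi_j\equiv1$. Let $\ell_i$ be the sum of $\mu_j\psi_j$ over the rules that name $E_i$. This is a linear covering of weight at most $s2^s$, and $\ell_i(x)>0$ only if the list chooses $E_i$. Corollary 8 now gives the following.

**Theorem 11.** *The competency structure of decision lists is efficiently learnable with $O\big(n(s+\log n)\log(nk)+n\eta\big)$ mistakes, where $s$ is the length of an optimum list and $\eta$ is the joint incompetence.* $\square$

The coefficient of $\eta$ in [HKP97, Theorem 11] is $ns\log n$.

## 4 Finding a Covering While Consulting One Expert

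The learner of Section 2 observes all the experts and does not name their regions. A *router* must instead choose one expert from the instance alone. It makes a mistake if that expert is wrong, and it learns nothing about the others.

Our router maintains a linear covering. We use Vaidya's method [Vai96] in the way Maass and Turán [MT94] did for one halfspace. The method proposes points of $\mathbb R^m$ in polynomial time, and each proposal is answered by a halfspace that excludes it. After $O(m\log(2mD/\varepsilon))$ answers, no ball of radius $\varepsilon$ within distance $D$ of the origin lies in all the halfspaces.

**Theorem 12.** *Given $R$ and $W$, an efficient router whose hypotheses are linear coverings makes $O\big((\eta+1)\,nk\log(nkRW)\big)$ mistakes, provided that some linear covering of weight at most $W$ has at most $\eta$ bad trials.*

**Proof:** We may assume $k\ge2$. The linear coverings form an affine space of dimension $d(k-1)$. Run Vaidya's method in this space, with origin $(e_0/k,\dots,e_0/k)$. Given the proposal $\hat w$ and an instance $x$, choose an expert with $\hat w_i\cdot\bar x>0$. If it is wrong, answer with the halfspace $\{w:w_i\cdot\bar x\le0\}$.

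Let $w$ be the promised covering, and put $w_i'=2w_i-e_0/k$. Then $w'$ is also a linear covering. If $E_i$ errs on a trial that is not bad, then $w_i'\cdot\bar x\le-1/k$, so the answer contains the ball of radius $1/(kR)$ about $w'$. This ball lies within $5W$ of the origin. Hence a run with a suitable number $O(nk\log(nkRW))$ of mistakes must include a bad trial. We restart after each such run. $\square$

## 5 Hardness Results

We first prove lower bounds that hold regardless of running time. All instances lie in the unit ball, and the experts' error sets are $\gamma$-separated with no trials discarded.

**Theorem 13.**

- a) *If $k\ge2$ and $\gamma\le1/(16n)$, every learner can be forced to incur loss $\Omega(n\log(k/\gamma))$. The same holds for the mistakes of a deterministic predictor.*
- b) *If $2\le k\le n/2$ and $\gamma\le n^{-3}$, every deterministic router can be forced to make $\Omega(nk\log(1/\gamma))$ mistakes.*

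**Proof:** a) We give two constructions. In every trial of each, the experts form two camps with opposite predictions, and the adversary may declare either camp wrong. This forces a mistake, or a loss of at least $1/2$. Here $e_1,\dots,e_n$ denotes the basis of $\mathbb R^n$.

In the first construction the camps are fixed. For each $j<n$, run $s$ steps of bisection on $[0,1]$, presenting $(e_j+\theta e_n)/2$ for the current midpoint $\theta$. Keep the upper half if the first camp is declared wrong, and the lower half otherwise. Let $\theta_j$ be the final midpoint. The function $x_n-\sum_{j<n}\theta_jx_j$ is at most $-2^{-s-2}$ on the errors of the first camp and at least $2^{-s-2}$ on those of the second. So the error sets are $2^{-s-2}/\sqrt n$-separated. We may take $s=\lfloor\log_2(1/(4\gamma\sqrt n))\rfloor$, which gives $\Omega(n\log(1/\gamma))$ trials.

In the second construction $k\ge2n$. Form $n$ groups of $2^s$ experts, with $s=\lfloor\log_2(k/n)\rfloor$. Present each $e_j$ a total of $s$ times, evenly splitting those members of group $j$ that have not yet erred on $e_j$. One member never does. A point $z$ within $\varepsilon$ of all the hulls therefore has $z_j\le\varepsilon$ for every $j$. It also has $\sum_jz_j\ge1-\varepsilon\sqrt n$, so $\varepsilon\ge1/(2n)$. An arbitrarily small perturbation makes the instances distinct, if this is required.

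The first construction suffices when $k\le4/\gamma^2$, and the second when $k$ is larger.

b) Write instances as $(u,y)/2$, with $u\in\mathbb R^k$ and $y\in\mathbb R^{n-k}$. For each $j\le n-k$, start with $\theta_{1j}=\dots=\theta_{kj}=0$ and repeat the following $ks$ times. Put $\delta=1-\sum_i\theta_{ij}$. Present the instance with $u_i=\theta_{ij}+\delta/k$ for all $i$, and with $y$ the $j$th basis vector. Declare only the chosen expert $E_i$ wrong, and raise $\theta_{ij}$ to $u_i$.

For every $j$, the final value of $\delta$ is $(1-1/k)^{ks}\ge4^{-s}$. With the final thresholds, the function $f_i=u_i-\sum_j\theta_{ij}y_j$ is nonpositive on the errors of $E_i$. The sum $\sum_if_i=\sum_iu_i-(1-\delta)\sum_jy_j$ equals $\delta$ at every instance. All $k+1$ of these functions have gradient norm at most $\sqrt n$ in $(u,y)$. If a point is within $\varepsilon$ of all the hulls, then

$$\delta\le2(k+1)\sqrt n\,\varepsilon\le n^2\varepsilon .$$

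So we may take $s=\lfloor\log_4(1/(\gamma n^2))\rfloor=\Omega(\log(1/\gamma))$, and the router makes $(n-k)ks$ mistakes. $\square$

In the range of part a), Theorem 7 exceeds the lower bound by a factor of order at most the smaller of $\log(1/\gamma)$ and $\log(nk\log(1/\gamma))$. In the range of part b), Theorem 12 is optimal up to a constant when $\eta=0$. Thus observing all the experts reduces the dependence on $k$ from linear to logarithmic.

We next ask whether convexity is needed. Theorem 10 of [HKP97] shows that halfspaces which cover only the vertices of the cube are at least as hard as decision trees. A small change to their reduction shows that covering all of $\mathbb R^n$ does not help either, if the complement of a region may have two convex pieces.

**Theorem 14.** *If coverings of $\mathbb R^n$ by halfspaces and slabs are efficiently learnable on boolean instances, even with incompetence zero, then decision trees are learnable in polynomial time in the mistake bound model.*

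**Proof:** For a leaf whose path has $m\le n$ literals, use an expert that always predicts the label of the leaf. Its region is the halfspace where these literals sum to more than $m-1/2$. As in [HKP97], the learner need only supply enough constant experts of each kind.

Put $\delta=1/(4n)$. For each $j$, add arbitrary experts with the regions $x_j<-\delta$, $\ \delta<x_j<1-\delta$ and $x_j>1+\delta$. These regions contain no boolean point, so the incompetence is zero. A point outside all of them is within $\delta$ of some vertex in every coordinate, and so it lies in the halfspace of that vertex's leaf. Hence the regions cover $\mathbb R^n$. $\square$

Mistake bound learning implies PAC learning [Lit89]. Vardi [Var26] proves that decision trees with at most $n$ leaves are not PAC learnable in polynomial time, under a subexponential hardness assumption for learning with errors. Under that assumption, neither extension of Theorem 10 is possible.

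## 6 Open Problems

**Problem 15.** Is the optimal loss for $\gamma$-separated error sets $\Theta(n\log(k/\gamma))$ when $\gamma$ is small? Our upper bound multiplies two logarithms that the lower bound adds.

**Problem 16.** Can an efficient learner reduce the coefficient of $\eta$ to $n^{1-\varepsilon}$? For two constant experts this is the problem of approximate agnostic learning of a halfspace.

**Problem 17.** For which fixed $k$ can one efficiently learn $k$ threshold functions that cover the vertices of the cube but not its interior? The known reduction needs a growing number of experts.

**Problem 18.** What is the optimal mistake bound for a router when $k$ is much larger than $n$?
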